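# Sharp Rates for Approximating Densities on Closed Manifolds by Injective Flows of Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** An injective flow cannot parameterize a manifold of the wrong topology, but it can approximate a measure on that manifold by becoming ill-conditioned. We study how the error depends on the condition number $\kappa$. With latent dimension $o\ge n$ and ambient dimension $m\ge 2n+o+1$, every measure on every closed $n$-manifold can be approximated with Wasserstein-$p$ error $O(\kappa^{-1-\lceil o/2\rceil/p})$. This rate is sharp. For $o=n$ it is the exact order whenever the density is bounded above and below and the manifold has a nontrivial Stiefel–Whitney class or nonzero mod 2 homology in the middle dimension. If latent interpolations must also stay near the manifold, the exact order is instead $\kappa^{-1-q/p}$, where $\pi_q$ is the first nontrivial homotopy group (with the possible exception of exotic 4-spheres). Approximating a density is therefore often polynomially cheaper than approximating it jointly with its manifold.

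## 1 Introduction

Injective flows generate low-dimensional data by placing a latent space $\mathbb R^o$ inside $\mathbb R^m$ and bending it with an invertible network (Brehmer & Cranmer, 2020; Kothari et al., 2021). Their range is a deformed plane, so many data manifolds do not fit inside it.

Puthawala et al. (2022) observed that such an obstruction need not prevent approximation of measures. Their example is the trefoil knot. No extendable embedding carries the circle onto it, yet its uniform measure is a Wasserstein limit of measures generated by extendable embeddings. They argue that Lipschitz control is lost along such a sequence.

In this work we ask how much accuracy a given amount of ill-conditioning buys, and which feature of the topology sets the rate. The obvious strategy is to cut the manifold along a hypersurface and leave a gap of width $1/\kappa$. It has Wasserstein-2 error $\kappa^{-3/2}$. We show that in dimension three and higher this is never optimal, even for a non-orientable manifold.

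### 1.1 Prior Work

Cornish et al. (2020) prove that a bijective flow must have diverging bi-Lipschitz constant when the latent and target supports are not homeomorphic. Iske & Schönlieb (2026) show that bi-Lipschitz flows regain universality once uniform bounds are dropped. Quantitative lower bounds are known for targets with concentrated or separated modes (Verine et al., 2022; Salmona et al., 2022).

For autoencoders, Batson et al. (2021) exhibit reconstruction errors forced by topology. Kvalheim & Sontag (2024) prove that such errors are unavoidable on closed manifolds but can be confined to a set of arbitrarily small measure. They do not relate that measure to the conditioning.

In metric geometry, the closest work is Matoušek (1990). He uses the van Kampen–Flores theorem to construct $N$-point spaces that need distortion $\Omega(N^{1/\lceil o/2\rceil})$ in $\mathbb R^o$. Our lower bounds have the same topological source. To our knowledge, matching rates for a fixed manifold have not been studied. Appendix B credits the individual techniques.

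### 1.2 Our Contribution

Our main result is geometric. After deleting a set of measure $O(\kappa^{-\lceil o/2\rceil})$, any closed manifold of dimension at most $o$ embeds in $\mathbb R^o$ with distortion $\kappa$ (Theorem 2). A weighted form of the clean trick converts this into a universal rate for injective flows (Theorem 3).

We prove matching lower bounds from a cohomological obstruction to embedding skeleta (Theorem 1). They determine the rate for tori, real projective spaces, non-orientable manifolds, products of two spheres, and all manifolds of dimension at most three. We then find the rate for joint approximation of the manifold and the density, which is governed by a different invariant (Theorem 4).

## 2 Architectures Considered

We consider networks $T\circ R\circ T_0$, where $T_0$ is a flow on $\mathbb R^o$, $R$ is an expansive layer, and $T$ is a flow on $\mathbb R^m$.

### 2.1 Expansive Layers

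We take $R(u)=(u,0)$. Any other injective linear map has the same range up to a rotation and gives the same results.

### 2.2 Bijective Flow Networks

**Definition 1 (Condition Number).** For a smooth diffeomorphism $T$ of $\mathbb R^m$, let
$$\operatorname{cond}(T)=\operatorname{Lip}(T)\operatorname{Lip}(T^{-1}),\qquad \mathcal E_\kappa=\{T\circ R:\operatorname{cond}(T)\le\kappa\}.$$
For an injective map between metric spaces, the same product is called its *distortion*.

The elements of $\mathcal E_\kappa$ are extendable embeddings in the sense of Puthawala et al. (2022). Bounding $\operatorname{Lip}(T)$ alone would not restrict the range, since the input can be rescaled.

We idealize a universal latent flow $T_0$ by allowing an arbitrary latent measure. Our lower bounds thus hold for every $T_0$. Our upper bounds control the conditioning of $T$, and not that of $T_0$.

## 3 Main Results

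Throughout, $\mathcal M\subset\mathbb R^m$ is a closed connected smooth submanifold of dimension $n\ge1$. We assume $n\le o\le m$, $1\le p<\infty$ and $\kappa\ge1$. We fix $\tau>0$ smaller than the reach of $\mathcal M$ and write $N_\tau$ for the open $\tau$-neighborhood of $\mathcal M$. A measure $\nu\in\mathcal P(\mathcal M)$ is *regular* if it has a density bounded above and away from zero.

### 3.1 Conditioned Approximation Error

**Definition 2 (Density Error and Joint Error).** For $\nu\in\mathcal P(\mathcal M)$, the *density error* is
$$\mathcal A_p(\kappa)=\inf\{\mathrm W_p(\nu,E_\#\mu):E\in\mathcal E_\kappa,\ \mu\in\mathcal P(\mathbb R^o)\}.$$
The *joint error* $\mathcal J_p(\kappa)$ is the same infimum with the added requirement that $\mu$ be supported on a compact convex set $W$ with $E(W)\subset N_\tau$.

The added requirement says that interpolating between latent samples produces points near the manifold. Two lemmas reduce both errors to geometry.

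**Lemma 1.** Let $E\in\mathcal E_\kappa$, let $W\subset\mathbb R^o$ be closed, convex and non-empty, and put $h(x)=\operatorname{dist}(x,E(W))$. Then
$$\inf_{\mu\in\mathcal P(W)}\mathrm W_p(\nu,E_\#\mu)=\|h\|_{L^p(\nu)}.$$
Moreover, there is a continuous $\Psi:\mathbb R^m\to W$ with $|E\Psi(x)-x|\le\kappa h(x)$.

**Lemma 2 (Weighted Clean Trick).** Let $m\ge2n+o+1$. Suppose that $S\subset\mathcal M$ and $\Phi:S\to\mathbb R^o$ satisfy
$$|x-x'|\le|\Phi(x)-\Phi(x')|\le\kappa|x-x'|.$$
Then for each $\delta>0$ there is an $E\in\mathcal E_{C\kappa}$ with $|E\Phi(x)-x|\le\delta$ on $S$. Here $C$ depends only on $\mathcal M$ and $o$.

Both lemmas are proved in Appendix C.1. For $o=n$, the hypothesis of Lemma 2 is the condition $m\ge3n+1$ of Puthawala et al. (2022).

### 3.2 Topological Obstructions

We begin with the example that prompts our question.

**Example 1.** Let $\mathcal M\subset\mathbb R^3$ be a nontrivial knot, let $\nu$ be regular, and let $o=2$. Then $\mathcal A_p(\kappa)\asymp\kappa^{-1-1/p}$. In particular, Wasserstein-2 error $\varepsilon$ on the trefoil requires a condition number of order $\varepsilon^{-2/3}$, and this order suffices.

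Knotting disappears when $m$ is large. The next obstruction persists for all $m$. Cohomology has $\mathbb Z_2$ coefficients, and $\bar w=1+\bar w_1+\cdots$ is the inverse of the total Stiefel–Whitney class of $\mathcal M$.

**Definition 3 (Obstructed Manifold).** Let $o<2n$ and $o/2\le j\le n$. We call $\mathcal M$ *$(o,j)$-obstructed* if one of the following holds.

- (O1) $\bar w_i\ne0$ for some $i>o-n$.
- (O2) There are classes $\alpha,\beta$, each of degree at least $n-j$, such that $\bar w_{o-n}\,\alpha\,\beta$ is the nonzero element of $H^n(\mathcal M)$.

For $o=n$, (O1) says that some Stiefel–Whitney class of positive degree is nonzero. By Poincaré duality, (O2) then says that $H^i(\mathcal M)\ne0$ for some $n-j\le i\le j$.

**Lemma 3.** Let $\mathcal M$ be $(o,j)$-obstructed and smoothly triangulated. For every continuous $\Phi:\mathcal M\to\mathbb R^o$ there are two disjoint simplices, both of dimension at most $j$, whose images meet.

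**Theorem 1.** Let $\mathcal M$ be $(o,j)$-obstructed and let $\nu$ be regular. There is a $c>0$ such that, for all $\kappa$ and all $E\in\mathcal E_\kappa$,
$$\nu\{x:\operatorname{dist}(x,E(\mathbb R^o))>c/\kappa\}\ge c\,\kappa^{-j}.$$
Consequently $\mathcal A_p(\kappa)\gtrsim\kappa^{-1-j/p}$.

The proofs for this subsection are in Appendix C.2.

### 3.3 Universality

The strongest bound that Theorem 1 can give has $j=\lceil o/2\rceil$. We now show that no manifold does worse.

**Theorem 2.** There is a $C=C(\mathcal M,o)$ such that, for every $\nu\in\mathcal P(\mathcal M)$ and every $\kappa$, some compact $S\subset\mathcal M$ has the following properties.

1. $S$ embeds in $\mathbb R^o$ with distortion at most $C\kappa$.
2. $\nu(\mathcal M\setminus S)\le C\kappa^{-\lceil o/2\rceil}$.
3. Every point of $\mathcal M$ is within $C/\kappa$ of $S$.

**Theorem 3.** If $m\ge2n+o+1$, then for every $\nu\in\mathcal P(\mathcal M)$,
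$$\mathcal A_p(\kappa)\le C(\mathcal M,o)\,\kappa^{-1-\lceil o/2\rceil/p}.$$

The exponent has a simple origin. Put $j=\lceil o/2\rceil$ and delete the $1/\kappa$-neighborhood of a skeleton of codimension $j$. At a cost of $\kappa$ in distortion, the remainder can be squeezed close to a complex of dimension $j-1$. Such a complex embeds in $\mathbb R^o$ by general position.

The difficulty is that a neighborhood of this complex need not even immerse in $\mathbb R^o$. For $o=n$, one orientation-reversing loop already prevents it. We therefore allow folds, and interleave the sheets at finer and finer scales as they approach a fold. This has to be done while paying the factor $\kappa$ only once.

**Corollary 1.** Let $\mathcal M$ be $(o,\lceil o/2\rceil)$-obstructed, let $\nu$ be regular, and let $m\ge 2n+o+1$. Then
$$\mathcal A_p(\kappa)\asymp\kappa^{-1-\lceil o/2\rceil/p}.$$
Moreover, the least measure that must be deleted from $\mathcal M$ for the rest to embed in $\mathbb R^o$ with distortion $\kappa$ is of order $\kappa^{-\lceil o/2\rceil}$.

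**Example 2.** Let $\nu$ be regular and $m\ge2n+o+1$. Then $\mathcal A_p(\kappa)\asymp\kappa^{-1-j/p}$ in each of the following cases.

- (i) $o=n$ and $j=\lceil n/2\rceil$, for tori, real projective spaces, all non-orientable manifolds, and all surfaces other than $S^2$.
- (ii) $n\le o<2n$ and $j=\lceil o/2\rceil$, for $\mathbb RP^n$ with $n\ge2$ a power of two.
- (iii) $o=n$ and $j=\max(a,b)$ for $S^a\times S^b$, and $o=j=n$ for $S^n$.
- (iv) $o=n=3$ and $j=2$, for every 3-manifold other than $S^3$.

By (iii), every integer $j$ between $\lceil n/2\rceil$ and $n$ occurs. The proofs for this subsection are in Appendix C.3.

### 3.4 Joint Approximation of Manifolds and Densities

When the flow must stay near the manifold, the middle dimension no longer matters, and extra latent dimensions no longer help.

**Theorem 4.** Let $\nu$ be regular and let $q$ be the least index with $\pi_q(\mathcal M)\neq0$. Then $\mathcal J_p(\kappa)\gtrsim\kappa^{-1-q/p}$. If $m\ge2n+o+1$ and $\mathcal M$ is not an exotic 4-sphere, then
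$$\mathcal J_p(\kappa)\asymp\kappa^{-1-q/p}.$$

The proof is in Appendix C.4. For $o=n$ and $p=2$, the two errors compare as follows.

| $\mathcal M$ | Density error $\mathcal A_2$ | Joint error $\mathcal J_2$ |
|---|---|---|
| $S^n$ | $\kappa^{-1-n/2}$ | $\kappa^{-1-n/2}$ |
| Surface other than $S^2$ | $\kappa^{-3/2}$ | $\kappa^{-3/2}$ |
| 3-manifold other than $S^3$, e.g. $SO(3)$ | $\kappa^{-2}$ | $\kappa^{-3/2}$ |
| $n$-torus or $\mathbb RP^n$ | $\kappa^{-1-\lceil n/2\rceil/2}$ | $\kappa^{-3/2}$ |
| $S^a\times S^b$, $1\le a\le b$ | $\kappa^{-1-b/2}$ | $\kappa^{-1-a/2}$ |

Suppose $n\ge3$ and $\mathcal M$ is not simply connected. Then, for large $\kappa$, a flow whose Wasserstein error is of optimal order must send some convex combination of latent samples out of $N_\tau$.

## 4 Conclusion

Topological mismatch has a polynomial cost in conditioning. The worst-case exponent is set by half the latent dimension, and standard data manifolds attain it. Requiring the flow to stay near the manifold replaces this exponent by one set by the first nontrivial homotopy group.

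We have not determined $\mathcal A_p$ for every manifold. For $o=n$, the unresolved cases have $n\ge4$, trivial Stiefel–Whitney classes, and no middle-dimensional mod 2 homology. For these, Theorems 1 and 3 give bounds that need not match. Upper bounds that also control $T_0$ remain open.

## References

- Alon, N. and Spencer, J. *The Probabilistic Method*. Wiley, 4th ed., 2016.
- Batson, J., Haaf, C. G., Kahn, Y., and Roberts, D. A. Topological obstructions to autoencoding. *JHEP*, 2021.
- Blagojević, P., Frick, F., and Ziegler, G. Tverberg plus constraints. *Bull. London Math. Soc.* 46, 2014.
- Brehmer, J. and Cranmer, K. Flows for simultaneous manifold learning and density estimation. *NeurIPS*, 2020.
- Cornish, R., Caterini, A., Deligiannidis, G., and Doucet, A. Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*, 2020.
- Haefliger, A. Points multiples d'une application et produit cyclique réduit. *Amer. J. Math.* 83, 1961.
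- Hirsch, M. *Differential Topology*. Springer, 1976.
- Howie, J. and Short, H. The band-sum problem. *J. London Math. Soc.* 31, 1985.
- Iske, M. and Schönlieb, C.-B. Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172, 2026.
- Kishimoto, D. and Matsushita, T. Van Kampen–Flores theorem and Stiefel–Whitney classes. Preprint, 2023.
- Kolmogorov, A. N. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
- Kothari, K., Khorashadizadeh, A., de Hoop, M., and Dokmanić, I. Trumpets: injective flows for inference and inverse problems. *UAI*, 2021.
- Kvalheim, M. and Sontag, E. Why should autoencoders work? *TMLR*, 2024.
- Mahabadi, S., Makarychev, K., Makarychev, Y., and Razenshteyn, I. Nonlinear dimension reduction via outer bi-Lipschitz extensions. *STOC*, 2018.
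- Matoušek, J. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.* 31, 1990.
- Naor, A. and Neiman, O. Assouad's theorem with dimension independent of the snowflaking. *Rev. Mat. Iberoam.* 28, 2012.
- Nevo, E. and Wagner, U. On the embeddability of skeleta of spheres. *Israel J. Math.* 174, 2009.
- Puthawala, M., Lassas, M., Dokmanić, I., and de Hoop, M. Universal joint approximation of manifolds and densities by simple injective flows. *ICML*, 2022. arXiv:2110.04227.
- Rolfsen, D. *Knots and Links*. Publish or Perish, 1976.
- Salmona, A., De Bortoli, V., Delon, J., and Desolneux, A. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- Stallings, J. The piecewise-linear structure of Euclidean space. *Proc. Cambridge Philos. Soc.* 58, 1962.
- Verine, A., Negrevergne, B., Chevaleyre, Y., and Rossi, F. On the expressivity of bi-Lipschitz normalizing flows. *ACML*, 2022.
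- Wu, W.-T. *A Theory of Imbedding, Immersion, and Isotopy of Polytopes in a Euclidean Space*. Science Press, 1965.
- Zeeman, E. C. *Seminar on Combinatorial Topology*. IHÉS, 1963–66.

## A Summary of Notation

1. $\mathcal P(X)$ is the set of probability measures on $X$, and $\mathrm W_p$ is the Wasserstein-$p$ distance.
2. $A\lesssim B$ means $A\le CB$ with $C$ independent of $\kappa$. We write $A\asymp B$ if also $B\lesssim A$.
3. A *dyadic scale* is an integer power of two.
4. For a cube $B$, the cube $aB$ has the same center and $a$ times the side length.

## B Detailed Comparison to Prior Work

### B.1 Connection to Puthawala et al. (2022)

For $p=2$, the infimum in Lemma 1 is the quantity that Puthawala et al. bound by the embedding gap. Their clean trick extends an embedding by two shears. Lemma 2 adds a diagonal scaling, so that the condition number is linear in the distortion. It is a surjective variant of the outer extension of Mahabadi et al. (2018).

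### B.2 Connection to Topology and Metric Geometry

Non-embeddability of skeleta of manifolds is studied by Nevo & Wagner (2009) and Kishimoto & Matsushita (2023). Case (O1) of Lemma 3 is close to the latter work. It can also be derived from classical results by the constraint method of Blagojević et al. (2014). Our proof treats both cases together, using the equivariant calculation of Haefliger (1961).

In Theorem 2, the staircases are modeled on Kolmogorov (1957). Applying the local lemma one level at a time follows Naor & Neiman (2012). The stretch in Theorem 4 is that of Stallings (1962).

## C Proofs

We fix a smooth triangulation of $\mathcal M$. It is a bi-Lipschitz identification of $\mathcal M$ with a finite simplicial complex. Every upper bound is trivial for bounded $\kappa$, so in proving one we may assume that $\kappa$ is large.

### C.1 Conditioned Approximation Error

#### C.1.1 The Proof of Lemma 1

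Any coupling moves $x$ by at least $h(x)$. A measurable choice of nearest point in $E(W)$ attains this bound.

Write $E=T\circ R$, and let $R\Psi(x)$ be the point of $R(W)$ nearest to $T^{-1}x$. The map $\Psi$ is continuous because $W$ is convex. For every $u\in W$,
$$|E\Psi(x)-x|\le\operatorname{Lip}(T)\,|Ru-T^{-1}x|\le\kappa\,|Eu-x|.\qquad\square$$

#### C.1.2 The Proof of Lemma 2

The manifold embeds in $\mathbb R^{2n+1}$. Since $m\ge2n+2$, any two of its embeddings in $\mathbb R^m$ differ by a compactly supported diffeomorphism (Hirsch, 1976). At the cost of a constant factor, we may therefore assume $\mathcal M\subset\{0\}^o\times\mathbb R^{m-o}$.

By Kirszbraun's theorem, $\Phi$ has a $\kappa$-Lipschitz extension $F:\mathbb R^{m-o}\to\mathbb R^o$, and $\Phi^{-1}$ has a 1-Lipschitz extension $G:\mathbb R^o\to\mathbb R^{m-o}$. Define
$$T(u,y)=\Big(\frac{u-F(y+G(u))}{\kappa},\ y+G(u)\Big).$$
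Then $T(\Phi(x),0)=(0,x)$ for $x\in S$. The inverse sends $(a,b)$ to $(u,b-G(u))$, where $u=\kappa a+F(b)$. These formulas give $\operatorname{Lip}(T)\le3$ and $\operatorname{Lip}(T^{-1})\le3\kappa$.

Mollifying $F$ and $G$ makes $T$ a smooth diffeomorphism. It preserves both bounds and changes $T$ uniformly by as little as we wish. $\square$

### C.2 Topological Obstructions

All of our lower bounds use the following averaging lemma.

**Lemma 4.** Let $\nu$ be regular, let $0<s<\tau$, and let $X\subset\mathcal M$ be a finite union of Lipschitz images of $j$-simplices. There is a $c>0$ such that, for all $\kappa,E,W,h$ as in Lemma 1, one of the following holds.

- (a) $\nu\{h>c/\kappa\}\ge c\kappa^{-j}$, and hence $\|h\|_{L^p(\nu)}\gtrsim\kappa^{-1-j/p}$.
- (b) There is a continuous $\Phi:\mathcal M\to W$ with $|E\Phi(x)-x|<s$ on $X$.

In case (b), $E\Phi|_X$ is homotopic in $N_\tau$ to the inclusion of $X$.

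*Proof.* Let $\Pi:N_\tau\to\mathcal M$ be the nearest-point projection. Choose $a$ uniformly in the ball $|a|\le s/4$ and put $g_a(x)=\Pi(x+a)$. These maps move points by at most $s/2$ and have a common Lipschitz constant $L$. For each $x$ and each Borel set $A\subset\mathcal M$,
$$\mathbb P(g_a(x)\in A)\le C\operatorname{vol}_m(\Pi^{-1}A)\le C'\nu(A).$$

Put $\delta=s/(4(1+L)\kappa)$ and take a $\delta$-net of $X$ with $O(\kappa^j)$ points. Suppose (a) fails for a sufficiently small $c$. A union bound gives an $a$ with $h\circ g_a\le\delta$ on the net. Since $h$ is 1-Lipschitz, $h\circ g_a\le s/(4\kappa)$ on $X$. By Lemma 1, $\Phi=\Psi\circ g_a$ satisfies (b). The homotopy is the straight-line one. $\square$

#### C.2.1 The Proof of Example 1

Apply Lemma 4 with $X=\mathcal M$ and $W=\mathbb R^2$. In case (b), the planar open set $U=E^{-1}(N_\tau)$ contains a loop whose image generates $H_1(N_\tau;\mathbb Z)$. Smooth simple closed curves generate $H_1(U;\mathbb Z)$. So one such curve $J$ has an image $E(J)$ with nonzero winding number in $N_\tau$.

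A curve with nonzero winding number in a knotted solid torus is knotted (Rolfsen, 1976, Ch. 4). But $E(J)$ bounds an embedded disc in $E(\mathbb R^2)$. Hence (a) holds.

For the upper bound, apply a fixed compactly supported diffeomorphism so that $\mathcal M$ meets the ball $B(0,2)$ in a diameter. The arc $\mathcal M\setminus B(0,1)$ is ambient isotopic to a segment. It therefore lies in $T_1R(\mathbb R^2)$ for a fixed compactly supported diffeomorphism $T_1$.

Compose $T_1$ with a radial diffeomorphism that is supported in $B(0,2)$, maps $B(0,1)$ onto $B(0,1/\kappa)$, and has condition number $O(\kappa)$. The new range contains all of $\mathcal M$ except an arc of length $2/\kappa$. Lemma 1 gives the bound. $\square$

#### C.2.2 The Proof of Lemma 3

Suppose that disjoint simplices of dimension at most $j$ have disjoint images. We show that (O1) and (O2) both fail. After a small perturbation, $\Phi$ is piecewise linear and generic.

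Let $X$ be the $j$-skeleton, $\Delta\subset\mathcal M^2$ the diagonal, and $\iota$ the exchange of factors. Let $D$ be the union of the cells $\sigma\times\sigma'$ with $\sigma\cap\sigma'=\emptyset$. There is an equivariant deformation retraction of $\mathcal M^2\setminus\Delta$ onto $D$: gradually subtract the common part of the two barycentric coordinate vectors, and renormalize. It preserves $X\times\mathcal M$.

Write $H^*_\iota$ for Borel equivariant cohomology, so that $H^*_\iota(\mathrm{point})=\mathbb Z_2[z]$. The van Kampen cocycle
$$\vartheta(\sigma\times\sigma')=\#\big(\Phi(\sigma)\cap\Phi(\sigma')\big)\bmod2,\qquad\dim\sigma+\dim\sigma'=o,$$
descends to a representative of $z^o\in H^o(D/\iota)=H^o_\iota(D)$ (Wu, 1965).

*Step 1: Splitting the cocycle.* Let $\gamma$ equal $\vartheta$ on cells with $\dim\sigma>j$, and zero on the others. The cocycle $\vartheta$ vanishes when both dimensions are at most $j$, and they cannot both exceed $j$. Thus $\vartheta=\gamma+\iota^*\gamma$.

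The cochain $\gamma$ is a cocycle. To check this, take an $(o+1)$-cell $\sigma\times\sigma'$. If $\dim\sigma\le j$, then $\gamma$ vanishes on its boundary. Otherwise $\dim\sigma'\le o-j\le j$, and $\gamma=\vartheta$ on its boundary. It follows that $z^o=\operatorname{tr}[\gamma]$ on $D$, where $\operatorname{tr}$ is the transfer.

*Step 2: Extending over the diagonal.* The Gysin map $\Delta_!:H^{*-n}(\mathcal M)\to H^*(\mathcal M^2)$ is injective. So $[\gamma]$ is the restriction of a class $\tilde\gamma\in H^o(\mathcal M^2)$.

This class vanishes on $(X\times\mathcal M)\setminus\Delta$. By the Thom isomorphism, its restriction to $X\times\mathcal M$ is $(y\times1)\,\Delta_!1$ for some $y\in H^{o-n}(X)$. Since $o-n<j$, the class $y$ extends to $\mathcal M$. Subtracting $\Delta_!y$, we may assume that $\tilde\gamma$ vanishes on $X\times\mathcal M$. By the Künneth formula,
$$\tilde\gamma\in H^{>j}(\mathcal M)\otimes H^*(\mathcal M).\tag{1}$$

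*Step 3: Restricting to the diagonal.* The class $z^o+\operatorname{tr}\tilde\gamma\in H_\iota^o(\mathcal M^2)$ vanishes off $\Delta$. Hence
$$z^o+\operatorname{tr}\tilde\gamma=\Delta_!\zeta\tag{2}$$
for some $\zeta\in H^*(\mathcal M)[z]$ of degree $o-n$.

On $\Delta$ the action is trivial, so the transfer vanishes there. The equivariant Euler class of the normal bundle of $\Delta$ is $\sum_iw_iz^{n-i}$. Restricting (2) therefore gives $z^o=\zeta\sum_iw_iz^{n-i}$. Setting $z=1$, we find that $\bar w_i=0$ for $i>o-n$ and that $\zeta=\sum_{i\le o-n}\bar w_iz^{o-n-i}$. So (O1) fails.

Forgetting the action in (2) gives $\tilde\gamma+\iota^*\tilde\gamma=\Delta_!\bar w_{o-n}$. Multiply by $\alpha\times\beta$, where both degrees are at least $n-j$. The left side vanishes by (1), and the right side is $\Delta_!(\bar w_{o-n}\alpha\beta)$. So (O2) fails. $\square$

#### C.2.3 The Proof of Theorem 1

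Apply Lemma 4 to the $j$-skeleton, with $W=\mathbb R^o$ and with $s$ less than half the distance between any two disjoint simplices. In case (b), disjoint simplices of the skeleton have disjoint images under $E\Phi$, and hence under $\Phi$. This contradicts Lemma 3, so (a) holds. Lemma 1 gives the bound on $\mathcal A_p$. $\square$

### C.3 Universality

#### C.3.1 The Proof of Theorem 2

Put $j=\lceil o/2\rceil$. In this proof $|\cdot|$ is the maximum norm. We use a small parameter $\eta\le1/(20n)$, whose final value depends only on $\mathcal M$ and $o$, and we set $\epsilon=\eta^{n+2}$. Constants $C$ and $O(\cdot)$ depend only on $\mathcal M$ and $o$. In particular, **they do not depend on $\eta$ or $\kappa$**.

*Step 1: Folding onto a simplex.* Subdivide the triangulation barycentrically, and color each vertex by the dimension of the simplex of which it is the barycenter. Each $n$-simplex now has one vertex of each color $0,\dots,n$. Identify $x\in\mathcal M$ with its vector of barycentric coordinates $(x_v)_{v\in V}$.

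Let $\lambda_a(x)$ be the maximum of $x_v$ over the vertices of color $a$. The map $\lambda=(\lambda_0,\dots,\lambda_n)$ is 1-Lipschitz, and it is an isometry on each simplex. Let $r_0(x)\ge\dots\ge r_n(x)$ be the entries of $\lambda(x)$ in decreasing order, and put $r_{n+1}=0$. Each $r_i$ is a 1-Lipschitz function of $\lambda$.

Suppose that $|\lambda(x)-\lambda(x')|<|x-x'|$. After possibly exchanging the points, there are $v$ and $i\le n$ with
$$x_v=r_i(x)=|x-x'|,\qquad x'_v=0.\tag{3}$$
Indeed, choose $v$ with $x_v-x'_v=|x-x'|$. If $x'_v$ were positive, this difference would be a coordinate of $\lambda(x)-\lambda(x')$.

Thus sheets need to be separated only at the scales $r_i$. We attach to each a *domain scale* $t_i=\epsilon r_i$ and an *image scale* $\rho_i=\eta^it_i$.

*Step 2: Choosing the set.* Define the staircase $Q_1$ by $Q_1(s)=\min(\kappa s,1)$ on $[0,1]$ and $Q_1(s+1)=Q_1(s)+1$. For a dyadic scale $t$, let $Q(s,t)=tQ_1(s/t)$. Its *ramps* are the intervals making up $t([0,1/\kappa]+\mathbb Z)$, and off the ramps its values are multiples of $t$.

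Interpolate linearly in $t$ between consecutive dyadic scales, and put $Q(s,0)=s$. Then $Q$ is nondecreasing and $\kappa$-Lipschitz in $s$. It is 2-Lipschitz in $t$, and $0\le Q(s,t)-s\le t$.

For a shift $\omega\in[0,1]^o$, put
$$s_l(x)=\lambda_{\min(l,n)}(x)+\omega_l,\qquad l=1,\dots,o.$$
Call $l$ *steep at $x$* if, for some $i\le n$, the number $s_l(x)$ lies on a ramp of a dyadic scale in $[t_i(x)/4,4t_i(x)]$. Call $x$ *good* if at most $j-1$ indices are steep at $x$.

For fixed $x$ and uniformly random $\omega$, the indices are steep independently, each with probability at most $5(n+1)/\kappa$. By Fubini's theorem we can fix $\omega$ so that the points that are not good have $\nu$-measure at most $C\kappa^{-j}$. Let $S$ be the closure of the good points. This gives property 2.

For property 3, let $\delta=A/\kappa$ with $A$ a large constant. Every point is within $C\delta$ of a $\delta$-ball, contained in one $n$-simplex, whose center has all $\lambda_a\ge2\delta$. On this ball each $t_i$ varies by a factor of at most 3. So at most $C$ dyadic scales $t\le1$ are relevant.

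For each such $t$ and each $l$, the fraction of the ball on which $s_l$ lies on a ramp is at most
$$\frac C\delta\Big(\frac{2\delta}t+2\Big)\frac t\kappa\le C\Big(\frac1\kappa+\frac1A\Big).$$
For large $A$ and $\kappa$, the ball therefore contains a point with no steep index. This gives property 3.

It remains to embed each finite set $S_0$ of good points with Lipschitz constant $O(\kappa)$ and with an inverse Lipschitz constant depending only on $\mathcal M$ and $o$. A diagonal argument over a countable dense set of good points then gives property 1.

*Step 3: Stretching.* Define $H:\mathcal M\to\mathbb R^o$ by
$$H_l(x)=\sum_{k=0}^{n+1}\eta^k\,Q\big(s_l(x),t_k(x)\big).$$
This map is $C\kappa$-Lipschitz. We claim that, for each $0\le i\le n+1$,
$$|H(x)-H(x')|\ge\eta^i\Big(\frac{|\lambda(x)-\lambda(x')|}{2n}-t_i(x)\Big).\tag{4}$$

To see this, put $d=|\lambda(x)-\lambda(x')|$. Since $\sum_a\lambda_a=1$, some $l$ has $|s_l(x)-s_l(x')|\ge d/n$. Replacing every $t_k(x')$ by $t_k(x)$ changes $H_l(x')$ by at most $4\epsilon d\le\eta^{n+1}d/(2n)$. After this replacement, all terms of $H_l(x)-H_l(x')$ have the same sign, by monotonicity. The $i$th term has size at least $\eta^i(d/n-t_i(x))$. This proves (4).

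*Step 4: Perturbing the sheets.* Starting from $\Phi_{-1}=H$, we define maps $\Phi_0,\dots,\Phi_n$. Fix a 2-Lipschitz function $b:\mathbb R\to[0,1]$ that equals 1 on $[1,2]$ and vanishes outside $[1/2,4]$. For a dyadic cube $B\subset\mathbb R^o$ of side $\rho_B$, fix a $1/\rho_B$-Lipschitz cutoff $\chi_B$ with values in $[0,1]$ that equals 1 on $B$ and vanishes outside $3B$.

Given vectors $\xi_{v,B}\in[-1,1]^o$, chosen afresh at each level $i$, let $\Phi_i=\Phi_{i-1}+u_i$, where
$$u_i(x)=\theta\sum_{v,B}\rho_B\;\chi_B\big(\Phi_{i-1}(x)\big)\;b\Big(\frac{\rho_i(x)}{\rho_B}\Big)\,b\Big(\frac{\eta^i\epsilon x_v}{\rho_B}\Big)\,\xi_{v,B}.$$
At most $C$ summands are nonzero at any point. Between $x$ and $x'$, each summand changes by at most $|\Phi_{i-1}(x)-\Phi_{i-1}(x')|+4\epsilon|x-x'|$. We can therefore fix $\theta=\theta(\mathcal M,o)>0$ so that, for all choices of the vectors,
$$|u_i(x)|\le\rho_i(x),\qquad|u_i(x)-u_i(x')|\le\tfrac12|\Phi_{i-1}(x)-\Phi_{i-1}(x')|+\epsilon|x-x'|.\tag{5}$$

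By induction,
$$2^{-n-1}|H(x)-H(x')|-2\epsilon|x-x'|\le|\Phi_i(x)-\Phi_i(x')|\le2^{n+1}\big(|H(x)-H(x')|+\epsilon|x-x'|\big).$$
In particular, every $\Phi_i$ is $C\kappa$-Lipschitz.

Suppose that $|\lambda(x)-\lambda(x')|\ge|x-x'|/2$. Then (4) with $i=n+1$ gives $\epsilon|x-x'|\le4n\eta|H(x)-H(x')|$. For small $\eta$ we obtain
$$C^{-1}|H(x)-H(x')|\le|\Phi_i(x)-\Phi_i(x')|\le C|H(x)-H(x')|.\tag{6}$$
This applies in particular to any two points of one simplex.

*Step 5: The good points look $(j-1)$-dimensional.* Fix $i$, suppose that $\Phi_{i-1}$ has been chosen, and let $B$ be a dyadic cube of side $\rho$. Put
$$Y_B=\{x\in S_0:\ \rho/2\le\rho_i(x)\le4\rho,\ \ \Phi_{i-1}(x)\in15B\}.$$

**Claim.** $Y_B$ can be partitioned into at most $C\eta^{-(j-1)}$ pieces such that, for every choice of the level-$i$ vectors, the image of each piece under $\Phi_i$ has diameter at most $C\eta\rho$.

We may work within one $n$-simplex. By (6), it is then enough to bound the diameters of the images under $H$. Fix $x^0\in Y_B$ in this simplex and put $t=t_i(x^0)$, so that $\rho/2\le\eta^it\le4\rho$.

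For any other such point $x$, (6) gives $|H(x)-H(x^0)|\le C\rho$. Then (4) gives $|\lambda(x)-\lambda(x^0)|\le Ct$. Hence $|t_k(x)-t_k(x^0)|\le C\epsilon t\le t/2$ for all $k$. Since also $t_k(x)\le2t$ for $k>i$, we obtain
$$H_l(x)=\sum_{k\le i}\eta^kQ\big(s_l(x),t_k(x^0)\big)+\sum_{k>i}\eta^ks_l(x^0)+O(\eta^{i+1}t).\tag{7}$$

Suppose that $l$ is not steep at $x$, and let $k\le i$. The dyadic scales used to define $Q(\cdot,t_k(x^0))$ are at least $t/2$ and lie in $[t_k(x)/4,4t_k(x)]$. So $s_l(x)$ is off their ramps.

As $s_l(x)$ is confined to an interval of length $Ct$, the first sum in (7) takes one of at most $C$ values. Thus a coordinate that is not steep lies in one of $C$ fixed intervals of length $C\eta\rho$. A steep coordinate lies in one of $C/\eta$ such intervals. At most $j-1$ coordinates are steep, and the claim follows.

*Step 6: Choosing the vectors.* Choose the level-$i$ vectors independently and uniformly. Call $(x,x')\in S_0^2$ a *$(v,B)$-pair* if, with $\rho=\rho_B$,
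$$\Phi_{i-1}(x)\in B,\quad x_v=r_i(x),\quad\rho\le\rho_i(x)\le2\rho,\quad x'_v=0,\quad\rho/2\le\rho_i(x')\le4\rho.$$
Let $\Omega_{v,B}$ be the event that some $(v,B)$-pair satisfies $|\Phi_i(x)-\Phi_i(x')|\le20\eta\rho$. By (5), both points of such a pair lie in $Y_B$.

For each ordered pair of pieces of $Y_B$ that contains a $(v,B)$-pair, fix one as a representative. If $\Omega_{v,B}$ occurs, then some representative satisfies $|\Phi_i(x)-\Phi_i(x')|\le C\eta\rho$.

For a fixed representative, $\Phi_i(x)-\Phi_i(x')$ equals $\theta\rho\,\xi_{v,B}$ plus terms independent of $\xi_{v,B}$. So this inequality has probability at most $C\eta^o$. By the claim,
$$\mathbb P(\Omega_{v,B})\le C\eta^{\,o-2(j-1)}\le C\eta.$$

The event $\Omega_{v,B}$ is determined by $u_i|_{Y_B}$. It thus depends only on vectors $\xi_{v',B'}$ with $\rho/8\le\rho_{B'}\le8\rho$ and $\operatorname{dist}(B,B')\le C\rho$. Each event therefore shares variables with at most $C$ others. Only finitely many events are non-empty, since $S_0$ is finite.

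The Lovász local lemma states that finitely many events of probability at most $P$, each mutually independent of all but at most $N$ of the others, can be avoided simultaneously if $eP(N+1)\le1$ (Alon & Spencer, 2016, Ch. 5). We fix $\eta$ small enough for it to apply. For $i=0,\dots,n$ in turn, we choose the vectors so that no $\Omega_{v,B}$ occurs.

*Step 7: The inverse Lipschitz bound.* Let $\Phi=\Phi_n$ and let $x\neq x'$ be in $S_0$. If $|\lambda(x)-\lambda(x')|\ge|x-x'|/2$, then (4) and (6) give
$$|\Phi(x)-\Phi(x')|\ge C^{-1}\eta^{n+1}|x-x'|.$$

Otherwise (3) holds for some $v$ and $i$, and $r_i(x)/2\le r_i(x')\le3r_i(x)/2$. Let $\rho$ be the dyadic scale with $\rho\le\rho_i(x)<2\rho$, and let $B$ be a dyadic cube of side $\rho$ containing $\Phi_{i-1}(x)$. Then $(x,x')$ is a $(v,B)$-pair, so $|\Phi_i(x)-\Phi_i(x')|>20\eta\rho$.

Since $\sum_{k>i}\rho_k\le2\eta\rho_i$, the later levels move the two images by at most $4\eta\rho$ and $6\eta\rho$. Therefore
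$$|\Phi(x)-\Phi(x')|\ge10\eta\rho\ge5\eta^{n+1}\epsilon\,|x-x'|.$$
As $\eta$ depends only on $\mathcal M$ and $o$, this proves property 1. $\square$

#### C.3.2 The Proofs of Theorem 3 and Corollary 1

Apply Theorem 2 with $\kappa$ divided by a suitable constant. Rescale the resulting embedding and apply Lemma 2. We obtain flows in $\mathcal E_\kappa$ whose ranges pass arbitrarily close to all of $S$. By Lemma 1,
$$\mathcal A_p(\kappa)^p\le\int\operatorname{dist}(x,S)^p\,d\nu\le(C/\kappa)^p\,C\kappa^{-\lceil o/2\rceil}.$$
This proves Theorem 3. Together with Theorem 1, it gives the first claim of Corollary 1.

For the second claim, the upper bound is Theorem 2. Conversely, suppose that $S$ embeds with distortion $\kappa$. Lemma 2 gives flows in $\mathcal E_{C\kappa}$ passing arbitrarily close to $S$. For such a flow, the set in Theorem 1 is contained in $\mathcal M\setminus S$. $\square$

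#### C.3.3 The Proof of Example 2

(i) Non-orientable manifolds satisfy (O1). The other manifolds have $H^{\lceil n/2\rceil}\neq0$ and satisfy (O2).

(ii) Here $\bar w=1+y+\dots+y^{n-1}$, where $y$ generates $H^1$. Thus (O1) holds for $o\le2n-2$. For $o=2n-1$, (O2) holds with $\alpha=1$ and $\beta=y$.

(iii) Let $a\le b$. The lower bounds follow from (O2). Delete a cap of radius $1/\kappa$ from $S^b$. Geodesic normal coordinates at the opposite pole map the remainder into a fixed ball $D^b$, with Lipschitz constant $O(\kappa)$ and inverse Lipschitz constant $O(1)$. Moreover, $S^a\times D^b$ embeds smoothly in $\mathbb R^{a+b}$. Lemmas 1 and 2 give the upper bounds for both $S^b$ and $S^a\times S^b$.

(iv) The upper bound is Theorem 3. If $H^2(\mathcal M)\ne0$, then (O2) gives the lower bound. Otherwise $\pi_1(\mathcal M)$ has finite abelianization, and it is nontrivial by the Poincaré conjecture.

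Apply Lemma 4 to the 2-skeleton $X$. In case (b), the isomorphism $\pi_1(X)\to\pi_1(N_\tau)$ factors through $\pi_1(N)$, for a compact connected 3-manifold $N\subset\mathbb R^3$ containing $\Phi(X)$. So $\pi_1(\mathcal M)$ injects into $\pi_1(N)$.

By Alexander's theorem, the prime summands of $N$ are balls or irreducible manifolds with positive first Betti number. Their groups are locally indicable, meaning that every nontrivial finitely generated subgroup maps onto $\mathbb Z$ (Howie & Short, 1985). This property passes to free products, which contradicts the finite abelianization of $\pi_1(\mathcal M)$. Hence (a) holds. $\square$

### C.4 Joint Approximation of Manifolds and Densities

#### C.4.1 The Proof of Theorem 4

For the lower bound, let $X$ be the image of a smooth map $S^q\to\mathcal M$ that is not null-homotopic. Apply Lemma 4 to any $E$ and $W$ admissible for $\mathcal J_p$. In case (b), this map is homotopic in $N_\tau$ to one that factors through $E:W\to N_\tau$. Since $W$ is contractible and $N_\tau$ retracts onto $\mathcal M$, this is impossible. Hence (a) holds.

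For the upper bound, we first show that the $(q-1)$-skeleton $X$ of the original triangulation lies in the interior of a piecewise linear $n$-ball $D\subset\mathcal M$.

- If $q=1$, then $X$ is finite and the statement is immediate.
- If $q\le n-2$, it follows from the engulfing theorem: in a closed $k$-connected PL $n$-manifold with $k\le n-3$, every subpolyhedron of dimension at most $k$ lies in the interior of a ball (Zeeman, 1963–66, Ch. 7).
- In the remaining cases, Poincaré duality shows that $\mathcal M$ is a homotopy sphere with $q=n$. It is a PL sphere, by the PL Poincaré conjecture if $n\ne4$ and by hypothesis if $n=4$. We take for $D$ the complement of a small open simplex away from $X$.

Now use the barycentric coordinates of Appendix C.3.1. Write $x=x^-+x^+$, where $x^-$ collects the coordinates of colors less than $q$, and let $s=\lambda_0+\dots+\lambda_{q-1}$. Then $X=\{s=1\}$, so $D\supset\{s\ge s_0\}$ for some $s_0\in(0,1)$.

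Let $\psi$ be the increasing homeomorphism of $[0,1]$ that is affine on each side of $s_0$ and has $\psi(s_0)=1/\kappa$. Define a homeomorphism of $\mathcal M$ by
$$\Sigma(x)=\frac{\psi(s)}{s}\,x^-+\frac{1-\psi(s)}{1-s}\,x^+,$$
extended by the identity where $s\in\{0,1\}$. Its inverse is given by the same formula with $\psi^{-1}$ in place of $\psi$. Differentiating on each simplex gives
$$\operatorname{Lip}(\Sigma)\le C\operatorname{Lip}(\psi)\le C',\qquad\operatorname{Lip}(\Sigma^{-1})\le C\operatorname{Lip}(\psi^{-1})\le C'\kappa.$$

Thus $S=\Sigma(D)$ maps onto an $n$-dimensional cube $W\subset\mathbb R^o$ with distortion $O(\kappa)$. It contains $\{s\ge1/\kappa\}$. So every point of $\mathcal M$ is within $O(1/\kappa)$ of $S$, and $\nu(\mathcal M\setminus S)=O(\kappa^{-q})$.

After rescaling $W$, Lemma 2 gives flows $E\in\mathcal E_{C\kappa}$ for which $E(W)$ is arbitrarily close to $S$ in Hausdorff distance. In particular, $E(W)\subset N_\tau$. Lemma 1 now gives $\mathcal J_p(C\kappa)\lesssim\kappa^{-1-q/p}$. $\square$
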